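# Identifiability of Directed Graphs via Joint Diagonalization: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shen, Fu, Giannakis, and Sidiropoulos study the recovery of a directed graph from the correlation matrices of a noise-free linear structural equation model. The unobserved inputs are uncorrelated and have pairwise linearly independent variance profiles, and the edge weights are continuously distributed. Their main theorem states that two known nonzero entries per column then determine the adjacency matrix. This note shows that the statement is false for every network size $N\ge5$, because its proof places on the columns an ambiguity that acts on the rows. The corrected theorem is proved in a stronger form under the same model assumptions: with probability one, a single known nonzero entry per row suffices. The proof uses one matrix identity and one scalar equation, and invokes no uniqueness theorem. It also gives an almost-sure necessary and sufficient condition for any pattern of known entries, and thus establishes the original conclusion for every graph and pattern for which it is true.**

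***Index Terms*—Structural equation models, identifiability, joint diagonalization, anchor nodes, directed cycles.**

## I. Introduction

A structural equation model (SEM) expresses the signal at each node of a network through the signals at its in-neighbors and an external input. When the inputs are hidden, changes in their variances can still reveal the edges. Shen, Baingana, and Giannakis showed this for known variances [2]. Shen, Fu, Giannakis, and Sidiropoulos [1] then treated unknown variances, combining joint diagonalization (JD) with a few known edge weights.

The identifiability proof in [1] has two stages. The first regards JD as a tensor decomposition [3] and applies Kruskal's theorem [4] to obtain uniqueness up to permutation and scaling. The second removes these ambiguities through the almost-sure linear independence of certain random subvectors.

Only an easy case of Kruskal's theorem is needed in the first stage. It goes back to Harshman [5] and can be proved with simultaneous eigenspaces [6, Cor. 2]. The shortest arguments for JD that we know are those of Rothenhäusler *et al.* [7, App. A] and Milunovich [8, Lemma 1], who attributes his argument to [9] and later work. The remaining ambiguity is well understood for non-Gaussian SEMs, where it amounts to reversing directed cycles [10], [11, Thm. 3.5], [12].

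The present note seeks the most direct proof of the main theorem of [1]. **That theorem cannot be proved as stated, because it is false.** Its hypothesis on the columns of the adjacency matrix does not prevent a cycle from being reversed. We give a counterexample, and then prove the theorem with "column" corrected to "row" and "two known entries" relaxed to "one." The other assumptions of [1] are unchanged. The same proof determines exactly when the uncorrected conclusion holds.

Section II fixes the model, and Section III gives the JD formulation and the counterexample. Section IV contains the theorem, its proof, and a comparison with earlier arguments. Section V concludes.

*Notation.* Matrices and vectors are set in bold, and $\mathbf C^{-\top}:=(\mathbf C^{-1})^\top$. The $i$th row of $\mathbf H$ is $\mathbf h_i^\top$, and its $(i,j)$ entry is $h_{ij}$ or $[\mathbf H]_{ij}$. Statements and equation numbers of [1] refer to the authors' manuscript.

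## II. Preliminaries and Problem Statement

### A. Background

Let $\mathcal G$ be a directed graph on $N\ge2$ nodes, without self-loops. Its adjacency matrix $\mathbf A\in\mathbb R^{N\times N}$ has $a_{ij}\ne0$ exactly when $j\to i$ is an edge. Row $i$ therefore lists the in-links of node $i$. The measurements $\mathbf y_t$ and inputs $\mathbf x_t$ obey

$$\mathbf y_t=\mathbf A\mathbf y_t+\mathbf B\mathbf x_t \tag{1}$$

where $\mathbf B$ is diagonal and nonsingular. As in [1], the inputs satisfy two assumptions.

**(as0)** Time is divided into $M$ segments. On segment $m$, the input is wide-sense stationary with correlation matrix $\mathbf R_m^x$.

**(as1)** The entries of $\mathbf x_t$ have zero mean and are mutually uncorrelated.

Thus $\mathbf R^x_m=\mathrm{Diag}(\rho_{m1},\dots,\rho_{mN})$ with $\rho_{mk}\ge0$. Call $\mathbf r_k:=[\rho_{1k},\dots,\rho_{Mk}]^\top$ the *variance profile* of input $k$, and set $\mathbf R^x:=[\mathbf r_1,\dots,\mathbf r_N]$. The Kruskal-rank condition $\mathrm{kr}(\mathbf R^x)\ge2$ says that any two profiles are linearly independent. In particular, no profile is zero.

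### B. Problem Setup

Let $\Omega$ be the set of off-diagonal positions at which $\mathbf A$ is known, and let $\Omega_i:=\{j:(i,j)\in\Omega\}$. A known entry may be zero. A node whose entire row is known is an *anchor*.

**Problem statement:** Decide whether $\mathbf A$ is determined by its entries on $\Omega$ and the per-segment correlation matrices $\mathbf R_m^y:=\mathbb E\{\mathbf y_t\mathbf y_t^\top\}$, $m=1,\dots,M$. Neither $\mathbf B$ nor $\mathbf R^x$ is given.

## III. JD-based Topology Identification

### A. The constrained JD problem

Put $\mathbf H:=\mathbf I-\mathbf A$. Since $\mathbf H\mathbf y_t=\mathbf B\mathbf x_t$,

$$\mathbf H\mathbf R_m^y\mathbf H^\top=\mathbf D_m:=\mathrm{Diag}(b_{11}^2\rho_{m1},\dots,b_{NN}^2\rho_{mN}). \tag{2}$$

Hence $\mathbf H$ solves the following system in the unknown $\hat{\mathbf H}\in\mathbb R^{N\times N}$, which is [1, eq. (29)]:

$$\begin{aligned}&\hat{\mathbf D}_m:=\hat{\mathbf H}\mathbf R_m^y\hat{\mathbf H}^\top\ \text{is diagonal for every } m,\\ &\hat h_{ii}=1\ \ \forall i,\qquad \hat h_{ij}=h_{ij}\ \ \forall (i,j)\in\Omega .\end{aligned} \tag{3}$$

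We call $\mathbf A$ *identifiable* if $\mathbf H$ is the only solution of (3). Every SEM that satisfies (as0) and (as1) and fits the data yields a solution. Conversely, the proof of Theorem 1 will show that every solution comes from such an SEM when $\mathrm{kr}(\mathbf R^x)\ge2$.

### B. Why two entries per column do not suffice

Theorem 1 of [1] assumes (1), (as0), (as1), $\mathrm{kr}(\mathbf R^x)\ge2$, and edge weights drawn from a continuous distribution. It asserts identifiability whenever every column of $\mathbf A$ has at least two known nonzero off-diagonal entries. The next example refutes this for each $N\ge5$.

**Example 1.** Let $N\ge3$. Let nodes $3,\dots,N$ be anchors, each receiving an edge from every other node. Every column then has at least $N-3$ known nonzero off-diagonal entries. Take $\mathbf B=\mathbf I$, and let the two unknown rows be given by

$$y_{1t}=\alpha y_{2t}+\gamma y_{3t}+x_{1t},\qquad y_{2t}=\beta y_{1t}+x_{2t}. \tag{4}$$

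Draw all edge weights independently from $\mathcal N(0,1)$. Use $M=2$ segments and independent zero-mean Gaussian inputs with $\mathbf r_k=[1,k]^\top$, so that $\mathrm{kr}(\mathbf R^x)=2$. The determinant of $\mathbf H$ is a polynomial in the weights with constant term $1$. It is therefore nonzero almost surely, and (1) defines $\mathbf y_t$.

Now solve the second equation in (4) for $y_{1t}$ and the first for $y_{2t}$:

$$y_{1t}=\frac1\beta y_{2t}-\frac{x_{2t}}{\beta},\qquad y_{2t}=\frac1\alpha y_{1t}-\frac\gamma\alpha y_{3t}-\frac{x_{1t}}{\alpha}. \tag{5}$$

Together with the unchanged anchor equations, (5) is a second SEM, whose first two inputs are $-x_{2t}/\beta$ and $-x_{1t}/\alpha$. It satisfies (as0), (as1), and the Kruskal-rank condition. It has the same $\mathbf B$, the same known entries, and the same $\mathbf y_t$ for every $t$. Yet the edge $3\to1$ has been replaced by $3\to2$. So, with probability one, even the edge set is undetermined.

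The second model is not exceptional. The map $(\alpha,\beta,\gamma)\mapsto(1/\beta,1/\alpha,-\gamma/\alpha)$ is a diffeomorphism of $(\mathbb R\setminus\{0\})^3$. Discarding a Lebesgue-null set of weights for each graph therefore cannot remove the ambiguity.

**Remark 1:** The faulty step is [1, eq. (31)], which writes $\hat{\mathbf H}=\mathbf H\mathbf\Lambda\mathbf\Pi$ with $\mathbf\Lambda$ diagonal and $\mathbf\Pi$ a permutation matrix. Kruskal's theorem permutes and scales the columns of the mixing matrix $\mathbf H^{-1}\mathbf B$. After inversion, these operations act on the *rows* of $\mathbf H$. The argument of [1] thus calls for known entries in each row.

## IV. Identifiability Analysis

Two definitions prepare the statement.

**Definition 1.** The edge weights of a fixed graph are *continuously distributed* if the conditional law of each weight, given the others, has no atoms.

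This covers independent draws from continuous distributions, as well as any joint density.

**Definition 2.** An edge $i\to k$ is *open* if $h_{ij}=h_{kj}=0$ for every $j\in\Omega_i$.

Openness depends only on $\mathcal G$ and $\Omega$. If nothing is known in row $i$, all edges leaving $i$ are open. If a nonzero entry is known in row $i$, none of them is.

**Theorem 1:** *Let (1), (as0), and (as1) hold with $\mathrm{kr}(\mathbf R^x)\ge2$, and let the edge weights be continuously distributed. Then the following hold with probability one.*

*(a) If row $i$ of $\mathbf A$ has a known nonzero entry, every solution of (3) satisfies $\hat{\mathbf h}_i=\mathbf h_i$. In particular, one known nonzero entry per row makes $\mathbf A$ identifiable.*

*(b) For any $\Omega$, the matrix $\mathbf A$ is identifiable if and only if no directed cycle of $\mathcal G$ consists entirely of open edges.*

**Proof:** Let $\hat{\mathbf H}$ solve (3).

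*Step 1: Each row of $\hat{\mathbf H}$ is a multiple of a row of $\mathbf H$.* No profile is zero, so $\mathbf D:=\sum_m\mathbf D_m$ is positive definite. Summing (2) over $m$ shows that $\mathbf H$ is invertible. Write $\hat{\mathbf H}=\mathbf C\mathbf H$, so that $\mathbf C\mathbf D_m\mathbf C^\top=\hat{\mathbf D}_m$. Since $\hat h_{ii}=1$, no row of $\mathbf C$ is zero. The diagonal matrix $\mathbf C\mathbf D\mathbf C^\top$ therefore has positive diagonal entries, and $\mathbf C$ is invertible. Hence

$$\mathbf C\mathbf D_m=\hat{\mathbf D}_m\mathbf C^{-\top},\qquad m=1,\dots,M .$$

Reading off entry $(i,k)$ for every $m$ gives

$$c_{ik}\,b_{kk}^2\,\mathbf r_k=[\mathbf C^{-1}]_{ki}\,\hat{\mathbf d}_i \tag{6}$$

where $\hat{\mathbf d}_i:=\big[[\hat{\mathbf D}_1]_{ii},\dots,[\hat{\mathbf D}_M]_{ii}\big]^\top$. Thus $\mathbf r_k$ is a multiple of $\hat{\mathbf d}_i$ whenever $c_{ik}\ne0$. Two profiles cannot be multiples of the same vector, so $c_{ik}\neq0$ for exactly one index $k=\pi(i)$. The constraint $\hat h_{ii}=1$ reads $c_{ik}h_{ki}=1$, whence

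$$h_{ki}\ne0\quad\text{and}\quad\hat{\mathbf h}_i=\mathbf h_k/h_{ki},\qquad k=\pi(i). \tag{7}$$

In particular, $\pi(i)=i$ implies $\hat{\mathbf h}_i=\mathbf h_i$.

*Step 2: A known nonzero entry selects the correct row.* Suppose that $k=\pi(i)\ne i$. By (7), $i\to k$ is an edge, and for each $j\in\Omega_i$ the constraint $\hat h_{ij}=h_{ij}$ becomes

$$h_{kj}=h_{ki}\,h_{ij}. \tag{8}$$

For any fixed pair of edges $j\to i$ and $i\to k$, with $j=k$ allowed, equation (8) has probability zero. Indeed, conditioning on all weights except $a_{ki}$ fixes $h_{kj}$ and $h_{ij}\ne0$, and then (8) holds for only one value of $a_{ki}$. Discard these finitely many null events, which do not depend on $\hat{\mathbf H}$ or $\Omega$.

Equation (8) now forces $h_{ij}=0$, and hence $h_{kj}=0$, for all $j\in\Omega_i$. In other words,

$$\pi(i)\ne i\quad\Longrightarrow\quad i\to\pi(i)\ \text{is an open edge}. \tag{9}$$

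No open edge leaves a node whose row has a known nonzero entry. This proves (a).

*Step 3: The exact criterion.* Since $\mathbf C$ is invertible, $\pi$ is a permutation. If $\hat{\mathbf H}\ne\mathbf H$, then $\pi$ has a cycle of length at least two. By (9), this is a directed cycle of open edges.

Conversely, take a directed cycle of open edges. Let $\pi$ send each of its nodes to the next one and fix all other nodes, and define $\hat{\mathbf H}$ by (7). Its diagonal entries equal one, and

$$\hat{\mathbf h}_i^\top\mathbf y_t=\frac{b_{kk}}{h_{ki}}\,x_{kt},\qquad k=\pi(i).$$

This is an SEM for the same $\mathbf y_t$ with permuted inputs, so every $\hat{\mathbf D}_m$ is diagonal. Rows off the cycle are unchanged. For $i$ on the cycle and $j\in\Omega_i$, openness gives $\hat h_{ij}=0=h_{ij}$. Thus $\hat{\mathbf H}$ solves (3). It differs from $\mathbf H$ because distinct rows of the invertible matrix $\mathbf H$ are not proportional. This proves (b). ∎

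Part (b) decides every instance of the claim in [1]. It also shows where anchors must be placed, and how many entries per column are really needed.

**Corollary 1:** *Under the assumptions of Theorem 1, the following hold with probability one.*

*(i) Suppose that all known entries are nonzero, or that $\Omega$ consists of complete anchor rows. Then $\mathbf A$ is identifiable if and only if every directed cycle contains a node $i$ with $\Omega_i\ne\emptyset$.*

*(ii) If $N\ge3$ and every column has at least $N-2$ known nonzero entries, then $\mathbf A$ is identifiable.*

**Proof:** (i) If $\Omega_i=\emptyset$, every edge $i\to k$ is open. Otherwise no such edge is open, because either $h_{ij}\ne0$ for some $j\in\Omega_i$, or $k\in\Omega_i$ and $h_{kk}=1$. Apply Theorem 1(b).

(ii) Choose a row $i$ with a known nonzero entry. Column $i$ supplies $N-2$ further such rows. Open edges can therefore leave at most one node, and they cannot form a cycle. ∎

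Example 1 shows that $N-2$ cannot be lowered to $N-3$. Consequently, the theorem as stated in [1] is true for $N\le4$ and false for every $N\ge5$.

**Remark 2 (Comparison with [1]):** Steps 1 and 2 form the entire proof of the corrected theorem. Identity (6) replaces both the passage to tensors and Kruskal's theorem. The scalar equation (8) replaces the linear independence of random subvectors. Invertibility of $\mathbf H$ and $\hat{\mathbf H}$ is derived along the way, and individual variances $\rho_{mk}$ may vanish.

**Remark 3 (Comparison with [7]–[12]):** The conclusion of Step 1 is classical, and the idea of examining the transition matrix $\mathbf C$ appears in [7] and [8]. Both take the competing matrix to be invertible. The proof in [7] obtains collinearity from orthogonality to $N-1$ independent vectors. The proof in [8] normalizes the variances to make the transition matrix orthogonal, and then compares entries. Identity (6) makes that comparison without the normalization or the dimension count. This is a small economy within the same idea.

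The use of random weights to exclude permutations is taken from [1]. The cycle reversal in Example 1 and Step 3 is due to [10] and is fully characterized in [11]. Corollary 1(i) parallels [12], where interventions reveal rows of a non-Gaussian SEM and feedback vertex sets give a lower bound on the number of interventions. What this note adds is the correction of [1], the reduction of all prior knowledge to (8), and the resulting criterion for arbitrary $\Omega$.

## V. Conclusions

In the noise-free model of [1], with pairwise linearly independent variance profiles, the correlation matrices determine the structural equations up to scale. They do not determine which node each equation belongs to. For continuously distributed weights, one known nonzero in-link almost surely settles this for its node, and the whole graph is identifiable exactly when no cycle of open edges remains. Natural next questions are a) error bounds when the correlations are estimated from samples; and b) the prior knowledge required when some variance profiles are proportional.

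## References

[1] Y. Shen, X. Fu, G. B. Giannakis, and N. D. Sidiropoulos, "Topology identification of directed graphs via joint diagonalization of correlation matrices," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 6, 2020.

[2] Y. Shen, B. Baingana, and G. B. Giannakis, "Tensor decompositions for identifying directed graph topologies and tracking dynamic networks," *IEEE Trans. Signal Process.*, vol. 65, no. 14, pp. 3675–3687, 2017.

[3] B. Afsari, "Sensitivity analysis for the problem of matrix joint diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 30, no. 3, pp. 1148–1171, 2008.

[4] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, no. 2, pp. 95–138, 1977.

[5] R. A. Harshman, "Determination and proof of minimum uniqueness conditions for PARAFAC1," *UCLA Working Papers in Phonetics*, no. 22, pp. 111–117, 1972.

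[6] J. A. Rhodes, "A concise proof of Kruskal's theorem on tensor decomposition," arXiv:0901.1796, 2009.

[7] D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen, "backShift: Learning causal cyclic graphs from unknown shift interventions," in *Proc. NIPS*, 2015, arXiv:1506.02494.

[8] G. Milunovich, "Identification through heteroskedasticity in one lemma: Partial identification, an eigenvalue construction, and a caution on rank tests," arXiv:2610.41361, 2026.

[9] M. Lanne, H. Lütkepohl, and K. Maciejowska, "Structural vector autoregressions with Markov switching," *J. Econ. Dyn. Control*, vol. 34, no. 2, pp. 121–131, 2010.

[10] G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer, "Discovering cyclic causal models by independent components analysis," in *Proc. UAI*, 2008, pp. 366–374.

[11] M. Drton, M. Garrote-López, N. Nikov, E. Robeva, and Y. S. Wang, "Causal discovery for linear non-Gaussian models with disjoint cycles," arXiv:2507.10767, 2025.

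[12] E. Sharifian, S. Salehkaleybar, and N. Kiyavash, "Near-optimal experiment design in linear non-Gaussian cyclic models," in *Proc. NeurIPS*, 2025, arXiv:2509.21423.
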